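# Temporal Distances Beyond Discrete States: A Sharp Normalization Turns Successor Densities into a Quasimetric

Claude

*Autonomous unpublished manuscript*

## Abstract

Myers et al. (2024) proved that the successor distance, a log-ratio of discounted occupancies, is a quasimetric in every discrete controlled Markov process. The distance is mostly used with continuous states, which their theorem does not cover. We show that the restriction matters: under Gaussian noise, the same log-ratio of densities is never a quasimetric, whatever the dynamics. We then prove that changing a single normalizing constant per goal restores the exact triangle inequality on general state spaces. The result contains the discrete theorem and sharpens its inequality. For Lipschitz dynamics in $\mathbb R^n$ with Laplace noise, a goal whose discounted return density is $v$ needs, in the worst case, the normalizer $v+\Theta(1+v^{n/(n+1)})$. Under Gaussian noise, large distances must in general also be capped, and we determine the optimal dependence on the cap. For Markov chains with bounded bridge densities, $v+O(1)$ suffices.

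## 1 Introduction

The usual argument for the triangle inequality is an itinerary: travel to the waypoint, then continue to the goal. The argument survives random transitions, provided that the agent can arrive at the waypoint. A robot with noisy actuators cannot. It passes close to a given state many times and never occupies it exactly.

Myers et al. (2024) used the itinerary argument to prove that their *successor distance* is a quasimetric in stochastic environments. They list discrete states as a limitation of their theory, while applying the distance to continuous control. There, contrastive learning estimates occupancy *densities*, and a ratio of densities is no longer a probability of arrival.

The difficulty is that the agent has to use a nearby state in place of the waypoint. Accepting a poor substitute loses value on the second leg of the trip, and waiting for a good one loses value on the first. We express this tradeoff as a one-step inequality whose least solution is a number $c(w)$ for each waypoint $w$. Normalizing successor densities by this number gives an exact quasimetric. The normalizer depends only on the goal, so it does not change which actions are preferred.

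The main contribution is a quasimetric theorem for arbitrary controlled processes with bounded transition densities (Theorem 1). The theorem of Myers et al. is the case in which the only substitute for a waypoint is the waypoint itself. We then bound the normalizer for continuous control (Theorem 2) and give a smaller correction for Markov chains (Theorem 3). Finally, we show that our normalizer is attained exactly and that the rates for Laplace and Gaussian noise are optimal (Theorem 4).

## 2 Related Work

### 2.1 Temporal distances

Quasimetric architectures build the triangle inequality into goal-conditioned value functions (Liu et al., 2023; Wang et al., 2023). The closest result to ours is the theorem of Myers et al. (2024), which justifies this structure for discrete stochastic processes. Later work writes the successor distance on compact state spaces and refers to that theorem for its metric properties (Myers et al., 2025a,b).

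Jiang et al. (2025) study an on-policy version, and Bao et al. (2026) derive the inequality for discounted reaching probabilities by concatenating policies. These arguments use the time at which the waypoint is hit. In continuous spaces, Blier et al. (2021) represent successor measures by densities, and Ryu et al. (2026) collapse a goal region into an absorbing atom. We know of no earlier exact triangle inequality for optimal successor densities at waypoints that are hit with probability zero.

### 2.2 Potential theory and regeneration

For discrete Markov chains, the successor distance is the Green metric (Blachère and Brofferio, 2007) of a killed chain. For diffusions, Harnack's inequality and the maximum principle give $G(x,z)\ge C^{-1}G(x,y)G(y,z)$ at separated points. This is the elementary half of the inequalities of Ancona (1987). Our comparison lemma is a controlled maximum principle in that tradition. What we add is the sharp constant, its behavior at long horizons, and the treatment of noise with unbounded likelihood ratios.

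Replacing a point by a minorized piece of the transition kernel is the splitting idea of Nummelin (1978) and Athreya and Ney (1978). Our comparison of transition laws is modeled on approximate differential privacy (Dwork et al., 2006). The equation for the normalizer has the form of a reservation-value equation in optimal search (McCall, 1970).

## 3 Distances on general state spaces

In this section we explain why the discrete formula fails for densities, define its replacement, and state the main theorem.

### 3.1 Preliminaries

Let the state space $\mathcal S$ and action space $\mathcal A$ be standard Borel, and let $\gamma\in(0,1)$. Transitions have a fixed Borel density $p(y\mid s,a)\le M$ with respect to a $\sigma$-finite measure $m$. Discrete processes correspond to counting measure and $M=1$. Write
$$P_ah(s)=\int h(y)\,p(y\mid s,a)\,m(dy),\qquad [x]_+=\max\{x,0\}.$$
The optimal *successor density* and its action version are
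$$V(s,g)=\sup_\pi \mathbb E^\pi_s\sum_{t\ge0}\gamma^{t+1}p(g\mid s_t,a_t),\qquad Q(s,a,g)=\gamma p(g\mid s,a)+\gamma P_aV(\cdot,g)(s).$$
For a fixed policy, the expectation is the density of the discounted occupancy over times $t\ge1$. A contrastive critic estimates its logarithm up to a function of the goal (Eysenbach et al., 2022).

We use the following facts about bounded discounted problems (Bertsekas and Shreve, 1978, Chapter 9). The function $V(\cdot,g)$ is universally measurable and satisfies $V=\sup_aQ\le\gamma M/(1-\gamma)$. It is the increasing limit of the iterates
$$V_0=0,\qquad V_{j+1}(s)=\sup_a\{\gamma p(g\mid s,a)+\gamma P_aV_j(s)\}. \tag{1}$$

**Definition 1.** A *quasimetric* is a function $d:\mathcal S\times\mathcal S\to[0,\infty]$ that vanishes exactly on the diagonal and satisfies $d(s,g)\le d(s,w)+d(w,g)$.

### 3.2 The proposed distance

In a discrete process, the successor distance of Myers et al. can be written as
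$$d_{\rm SD}(s,g)=\log\frac{1+V(g,g)}{V(s,g)}\qquad(s\ne g); \tag{2}$$
see Appendix C. The $1$ counts the visit at time zero. In a continuous space that visit is a point mass of infinite density, so keeping it makes every distance between distinct states infinite. The natural first attempt is to drop it:
$$d_{\rm raw}(s,g)=\log\frac{V(g,g)}{V(s,g)}.$$

**Proposition 1.** *Let $\mathcal S=\mathbb R^n$ and $p(y\mid s,a)=\varphi(y-f(s,a))$. Here $f$ is any Borel map, and $\varphi$ is a positive, bounded $C^2$ density with bounded Hessian. Then $d_{\rm raw}$ is not a quasimetric on any nonempty open set.*

The proof is in Appendix A. We therefore allow a general *normalizer* $c:\mathcal S\to[0,\infty]$ and an optional *cap* $D\in(0,\infty]$:
$$d_{c,D}(s,g)=\min\Big\{D,\ \log\frac{c(g)}{V(s,g)}\Big\}\quad(s\ne g),\qquad d_{c,D}(g,g)=0. \tag{3}$$
The logarithm is read as $\infty$ if $V(s,g)=0$ or $c(g)=\infty$. Taking $D=\infty$ removes the cap.

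To choose $c$, we measure how well a state $u$ can substitute for $w$. For $\alpha\in[0,1]$, put $\Delta_a(y)=[\alpha p(y\mid w,a)-p(y\mid u,a)]_+$ and
$$\varepsilon_\alpha(w,u)=\sup_a\Big\{\int\Delta_a\,dm+\frac1M\sup_y\Delta_a(y)\Big\},\qquad \ell_D(w,u)=\sup_{\alpha\in[0,1]}\big\{\alpha-e^D\varepsilon_\alpha(w,u)\big\},$$
with $\infty\cdot0=0$. The *overlap* $\ell_D$ lies in $[0,1]$, equals $1$ on the diagonal, and depends only on one-step transitions. In particular, $\ell_\infty(w,u)$ is the largest $\alpha$ for which $p(\cdot\mid u,\cdot)\ge\alpha p(\cdot\mid w,\cdot)$.

> **Definition 2.** A number $c\ge0$ *covers* $w$ if
> $$\int\big[c\,\ell_D(w,u)-V(u,w)\big]_+\,p(u\mid s,a)\,m(du)\ \ge\ p(w\mid s,a)\quad\text{for all }s,a, \tag{4}$$
> and, when $D<\infty$, also $c\ge M$. Let $c_D(w)$ be the least number that covers $w$, or $\infty$ if there is none. The **normalized successor distance** is (3) with $c=c_D$.

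By monotonicity and dominated convergence, the numbers that cover $w$ form the interval $[c_D(w),\infty)$.

**Interpretation.** An agent heading for $w$ finds itself at $u$. It can accept $u$ as a substitute, which is worth $c\,\ell_D(w,u)$, or keep going, which is worth $V(u,w)$. Condition (4) asks that the expected gain from this option pay for the density of landing on $w$.

### 3.3 Theoretical results

Two lemmas replace the hitting-time argument. The first turns a one-step inequality into a bound over the whole horizon.

**Lemma 1 (comparison).** *Fix $w$. Let $h\ge0$ be bounded and universally measurable. Suppose that, for all $s,a$,*
$$\gamma P_ah(s)\le h(s)\qquad\text{and}\qquad P_a[h-V(\cdot,w)]_+(s)\ge p(w\mid s,a).$$
*Then $Q(s,a,w)\le\gamma P_ah(s)$ for all $s,a$. In particular, $V(\cdot,w)\le h$.*

The second says that a substitute inherits value for every goal. Write $N(g)=\max\{M,\sup_sV(s,g)\}$.

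**Lemma 2 (substitution).** *For all states $u,w,g$ and all $\alpha\in[0,1]$,*
$$V(u,g)\ge\alpha V(w,g)-\varepsilon_\alpha(w,u)N(g).$$

Both are proved in Appendix B. Together they give the main result.

> **Theorem 1.** *Let $D\in(0,\infty]$.*
>
> *(a) For every normalizer $c\ge c_D$, the function $d_{c,D}$ is a quasimetric on $\mathcal S$.*
>
> *(b) Fix $w$, a Borel set $B$, and numbers $\tau\in(0,1]$ and $\theta\in(0,1/M]$. Suppose that $\ell_D(w,u)\ge\tau$ and $\ell_D(u,w)\ge\tau$ for all $u\in B$, and that $P_a\mathbf 1_B(s)\ge\theta\,p(w\mid s,a)$ for all $s,a$. Then*
> $$c_D(w)\le\frac{V(w,w)+1/\theta}{\tau^2}.$$

The proof is in Appendix C. It assumes no compactness, ergodicity or reversibility. In part (b), $\theta$ acts as the volume of a set of good substitutes. The same appendix proves two corollaries.

**Corollary 1 (actions).** *Let $c\ge c_D$. Assigning the distance $\min\{D,\log(c(g)/Q(s,a,g))\}$ to distinct pairs $(s,a)$ and $(g,a')$ defines a quasimetric on $\mathcal S\times\mathcal A$.*

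Below the cap, minimizing this expression over $a$ is the same as maximizing $Q(s,a,g)$.

**Corollary 2 (discrete processes).** *In a discrete process, $c_\infty(w)\le1+V(w,w)$, so $d_{\rm SD}$ is a quasimetric. Moreover, for distinct $s,w,g$,*
$$d_{\rm SD}(s,g)+\log\frac{1+V(w,w)}{c_\infty(w)}\ \le\ d_{\rm SD}(s,w)+d_{\rm SD}(w,g).$$

The quasimetric assertion is the theorem of Myers et al., and the extra term sharpens it. For example, suppose $w$ is one of $J$ states with identical incoming and outgoing transition probabilities. Then (4) gives $c_\infty(w)\le V(w,w)+1/J$.

## 4 Using the distance in continuous control

We now give explicit normalizers. They require only the return density $V(w,w)$ and constants describing one step of the dynamics.

### 4.1 Lipschitz dynamics with additive noise

Let $s_{t+1}=f(s_t,a_t)+\xi_t$ in $\mathbb R^n$, where the $\xi_t$ are independent with density $\varphi$, and let $M=\sup\varphi$. Assume that every $f(\cdot,a)$ is $L$-Lipschitz, with $L\ge1$. Define $\Lambda$ by the following table, where $C_\varphi$ is a sufficiently large constant depending only on $\varphi$.

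| Case | Noise | Cap | $\Lambda$ |
|---|---|---|---|
| (i) | $\log\varphi$ is $\lambda$-Lipschitz (Laplace, logistic, Student) | $D\le\infty$ | $\lambda L$ |
| (ii) | Gaussian $\mathcal N(0,\sigma^2I)$ | $D<\infty$ | $(3+\sqrt{2D})L/\sigma$ |
| (iii) | radial, nonincreasing in the radius, Lipschitz, with integrable gradient (bounded support allowed) | $D<\infty$ | $C_\varphi Le^D$ |

**Theorem 2.** *There is a constant $C_n$, depending only on $n$, such that in all three cases*
$$c(w)=v+C_n\big(\Lambda^n+(\Lambda v)^{n/(n+1)}\big),\qquad v=V(w,w), \tag{5}$$
*satisfies $c\ge c_D$. Hence $d_{c,D}$ is a quasimetric.*

The proof is in Appendix D. Off the diagonal and below the cap, this quasimetric equals $d_{\rm raw}(s,g)+\log(c(g)/V(g,g))$. When $V(g,g)$ has order $1/(1-\gamma)$ and $\Lambda$ is fixed, the added term is $O((1-\gamma)^{1/(n+1)})$. So the correction needed to repair Proposition 1 vanishes at long horizons.

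### 4.2 Markov chains

Without actions, a smaller correction is available. Let $p_2$ be the two-step transition density. The ratio $p(w\mid x)p(y\mid w)/p_2(y\mid x)$ is the *bridge density*: the density of the middle state given its two neighbors.

**Theorem 3.** *Consider an uncontrolled process. Suppose that each $w$ has a number $b(w)\in(0,\infty)$ with*
$$p(w\mid x)\,p(y\mid w)\le b(w)\,p_2(y\mid x)\quad\text{for all }x,y.$$
*Then $d_{c,\infty}$ is a quasimetric for $c(w)=V(w,w)+4b(w)$.*

The proof is in Appendix E. For example, take $s_{t+1}=Fs_t+\xi_t$ with noise $\mathcal N(0,\sigma^2I)$ and any matrix $F$. The bridge is Gaussian with covariance $\sigma^2(I+F^\top F)^{-1}$, so we may take
$$b=(2\pi\sigma^2)^{-n/2}\det(I+F^\top F)^{1/2}.$$
This correction is independent of $\gamma$, and no cap is needed.

## 5 Lower bounds

We ask whether the normalizer in Definition 2 can be reduced, whether the rates in (5) can be improved, and whether the cap can be removed for Gaussian noise. In general, none of these is possible.

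Suppose $d_{c,D}$ is a quasimetric and $s,w,g$ are distinct, with $d_{c,D}(s,w)+d_{c,D}(w,g)<D$. Then none of the three distances is capped, and the triangle inequality reads
$$c(w)\ge\frac{V(s,w)V(w,g)}{V(s,g)}. \tag{6}$$

**Theorem 4.**

*(a) Definition 2 is attained for every profile of substitutes. Let $(U,m)$ be a $\sigma$-finite standard Borel measure space with a point $w$. Let $k,\ell:U\to[0,1]$ be Borel, with $k(w)=\ell(w)=1$, $\bar k=\int k\,dm<\infty$ and $\int k\ell\,dm>0$. Let $0<v\le\gamma/((1-\gamma)\bar k)$. There is a two-action process on $U$ and three further states such that, for $u\in U$,*
$$p(u\mid\cdot,\cdot)=k(u)\,p(w\mid\cdot,\cdot),\qquad\ell_\infty(w,u)=\ell(u),\qquad V(u,w)=v,$$
*and the right side of (6) equals $c_\infty(w)$ for some $s,g$.*

*(b) Both correction terms in (5) are necessary. Take either $\varphi(y)\propto e^{-|y|}$ with $D=\infty$, or standard Gaussian noise with $D$ finite and sufficiently large in terms of $n$. For every $\gamma\in[1/2,1)$, there is a two-action system with $L=6$ and a state $w$ with $v=V(w,w)\ge\gamma M/(2(1-\gamma))$ for which the following holds. Every normalizer that yields a quasimetric and is nowhere larger than (5) satisfies*
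$$c(w)\ge v+C_n'\big(\Lambda^n+(\Lambda v)^{n/(n+1)}\big),$$
*where $C_n'>0$ depends only on $n$.*

*(c) The cap is necessary. There is an uncontrolled system with $L=1$ and Gaussian noise for which no finite-valued normalizer makes $d_{c,\infty}$ a quasimetric.*

The proof is in Appendix F. The examples in (a) and (b) give the agent an irreversible action, so it must decide when it is close enough to the waypoint to commit.

## 6 Conclusion

The metric structure of successor representations extends beyond discrete states once the time-zero visit is replaced by a term that accounts for the available substitutes for a waypoint. With this term the triangle inequality is exact, and without any correction the distance is never a quasimetric under smooth positive noise. For Laplace and Gaussian noise, we have determined the worst-case size of the correction up to factors depending on the dimension.

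**Limitations.** We assume one-step transition densities, which excludes degenerate noise. The normalized distance jumps at the diagonal. The lower bounds are worst-case statements, and a particular system may admit a smaller normalizer. We do not claim that the constants $C_n$, the factor $e^D$ in case (iii), or the constant $4$ in Theorem 3 are optimal.

## A Proof of Proposition 1

For each policy, the expectation defining $V(s,\cdot)$ is the convolution of $\varphi$ with a measure of mass $\gamma/(1-\gamma)$. Its Hessian is therefore bounded by a constant $H$ that does not depend on the policy. Taking the supremum, $V(s,\cdot)+H|\cdot|^2/2$ is convex. Since $V>0$, the function $\log V(s,\cdot)$ is locally Lipschitz. The existence of subgradients also gives, for each $w$, a vector $\zeta(w)$ with
$$\frac{V(w,g)}{V(w,w)}\ge1+\zeta(w)\cdot(g-w)-O(|g-w|^2).$$

Suppose the triangle inequality holds on an open ball $B$. For $s,w,g\in B$ it gives
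$$\frac{V(s,g)}{V(s,w)}\ge\frac{V(w,g)}{V(w,w)}\ge1+\zeta(w)\cdot(g-w)-O(|g-w|^2).$$
So the gradient of $\log V(s,\cdot)$ equals $\zeta(w)$ at every $w\in B$ where it exists, which is almost everywhere. This gradient does not depend on $s$.

For $s,s'\in B$, the locally Lipschitz function $\log V(s,\cdot)-\log V(s',\cdot)$ is therefore constant on $B$. Evaluating it at $s$ and at $s'$ gives $d_{\rm raw}(s,s')+d_{\rm raw}(s',s)=0$. For $s\ne s'$, this is impossible for a quasimetric. ∎

## B Proofs of Lemmas 1 and 2

We first note that the integral in (4) is defined. The function $\varepsilon_\alpha(w,\cdot)$ is a supremum over $(a,y)$ of a Borel function, so it is upper semianalytic and hence universally measurable. It is nondecreasing in $\alpha$, so the supremum defining $\ell_D$ can be restricted to rational $\alpha$.

**Lemma 1.** Let $V_j$ be the iterates (1) for the goal $w$. We show by induction that $V_j\le h$. This holds for $j=0$. If it holds for $j$, then $h-V_j$ is nonnegative and at least $h-V(\cdot,w)$. Hence
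$$P_a(h-V_j)(s)\ge P_a[h-V(\cdot,w)]_+(s)\ge p(w\mid s,a).$$
Rearranging,
$$\gamma p(w\mid s,a)+\gamma P_aV_j(s)\le\gamma P_ah(s)\le h(s).$$
The supremum over $a$ gives $V_{j+1}\le h$. Letting $j\to\infty$ in the last display proves the lemma. ∎

**Lemma 2.** We have $\alpha p(y\mid w,a)-p(y\mid u,a)\le\Delta_a(y)$ for every $y$. Therefore
$$\alpha Q(w,a,g)-Q(u,a,g)\le\Delta_a(g)+\int\Delta_a(y)V(y,g)\,m(dy)\le\varepsilon_\alpha(w,u)N(g).$$
Bound $Q(u,a,g)$ by $V(u,g)$ and take the supremum over $a$. ∎

## C Proof of Theorem 1 and its corollaries

**Positivity and identity.** If $c(g)=\infty$, all distances to $g$ from other states equal $D$. Otherwise $c(g)$ covers $g$. Since $\ell_D\le1$, Lemma 1 applies to the constant function $h=c(g)$ and gives
$$Q(s,a,g)\le\gamma c(g)\quad\text{for all }s,a. \tag{7}$$
Thus $d_{c,D}(s,g)\ge\min\{D,\log(1/\gamma)\}>0$ for $s\ne g$. When $D<\infty$, (7) and $c(g)\ge M$ also give $N(g)\le c(g)$.

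**Triangle inequality.** We may assume that $s,w,g$ are distinct and that $d_{c,D}(s,w)$ and $d_{c,D}(w,g)$ are both less than $D$. Then $c(w)$ and $c(g)$ are finite, and $V(w,g)>e^{-D}c(g)\ge0$. We claim that
$$V(u,g)\ge\ell_D(w,u)\,V(w,g)\quad\text{for all }u. \tag{8}$$
If $D<\infty$, this follows from Lemma 2 and $N(g)\le c(g)\le e^DV(w,g)$. If $D=\infty$, only those $\alpha$ with $\varepsilon_\alpha(w,u)=0$ contribute to $\ell_D$, and Lemma 2 applies directly.

Set
$$h=\frac{c(w)}{V(w,g)}\,V(\cdot,g).$$
The Bellman equation gives $\gamma P_ah\le h$. By (8), $h\ge c(w)\ell_D(w,\cdot)$, so (4) supplies the other hypothesis of Lemma 1. We conclude that
$$Q(s,a,w)\,V(w,g)\le c(w)\,\gamma P_aV(\cdot,g)(s)\le c(w)\,Q(s,a,g). \tag{9}$$
The supremum over $a$ gives $V(s,w)V(w,g)\le c(w)V(s,g)$. Equivalently,
$$\log\frac{c(g)}{V(s,g)}\le\log\frac{c(w)}{V(s,w)}+\log\frac{c(g)}{V(w,g)}.$$
This proves (a).

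**The explicit bound.** Write $v=V(w,w)$ and $N=N(w)$. For $u\in B$, apply Lemma 2 with goal $w$ and with the roles of $u$ and $w$ exchanged:
$$v\ge\alpha V(u,w)-\varepsilon_\alpha(u,w)N\ge V(u,w)-\big(1-\alpha+\varepsilon_\alpha(u,w)\big)N.$$
Since $\sup_\alpha\{\alpha-\varepsilon_\alpha(u,w)\}\ge\ell_D(u,w)\ge\tau$, we obtain $V(u,w)\le v+(1-\tau)N$.

The constant $h=v+(1-\tau)N+1/\theta$ thus exceeds $V(\cdot,w)$ by at least $1/\theta$ on $B$. Lemma 1 applies and gives $V(\cdot,w)\le h$. Also $M\le1/\theta\le h$, so $N\le h$. Substituting this into the definition of $h$ yields $h\le(v+1/\theta)/\tau$.

Now let $c=(v+1/\theta)/\tau^2$, which is at least $M$. For $u\in B$,
$$c\,\ell_D(w,u)-V(u,w)\ge h-V(u,w)\ge1/\theta.$$
Integrating over $B$ gives (4). This proves (b). ∎

**Corollary 1.** Positivity and identity follow from (7). Consider three distinct pairs $(s,a)$, $(w,a')$, $(g,a'')$ whose two consecutive distances are below $D$. Then $V(w,g)\ge Q(w,a',g)>e^{-D}c(g)$. The derivation of (9) used only this bound and the finiteness of $c(w)$ and $c(g)$, so it holds even if some of the states coincide. It gives $Q(s,a,w)Q(w,a',g)\le c(w)Q(s,a,g)$, which is the triangle inequality. ∎

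**Identity (2) and Corollary 2.** Let $T$ be the hitting time of $g$. Myers et al. define $d_{\rm SD}(s,g)$ by minimizing, over stationary policies, the log-ratio of the discounted occupancies of $g$ from $g$ and from $s$, with time zero included. By the strong Markov property, this ratio is $1/\mathbb E_s^\pi\gamma^T$. Stationary policies approach the optimal value in a countable discounted problem. So $d_{\rm SD}(s,g)=-\log\sup_\pi\mathbb E^\pi_s\gamma^T$, with the supremum over all policies.

For $s\ne g$, splitting a trajectory at $T$ gives
$$V(s,g)=\big(\sup_\pi\mathbb E^\pi_s\gamma^T\big)\,(1+V(g,g)),$$
which proves (2).

Theorem 1(b) with $B=\{w\}$ and $\theta=\tau=1$ gives $c_\infty(w)\le1+V(w,w)$. By (2) and Theorem 1(a), $d_{\rm SD}$ is a quasimetric. The sharper inequality is $V(s,w)V(w,g)\le c_\infty(w)V(s,g)$, rewritten using (2). ∎

## D Proof of Theorem 2

Let $\omega_n$ be the volume of the unit ball. Fix $x\in(0,1/2]$ and put $r=x/\Lambda$. We check that the ball $B=B(w,r)$ satisfies the hypotheses of Theorem 1(b) with
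$$\theta=\omega_n(r/2)^n,\qquad\tau=1-x.$$

**Volume.** It suffices to prove $\int_{B(y,r)}\varphi\ge\theta\varphi(y)$ for all $y$. This also implies $\theta\le1/M$.

In case (i), $\lambda r\le1/2$, so $\varphi\ge\varphi(y)/2$ on $B(y,r)$, which is enough.

In cases (ii) and (iii), $\varphi\ge M/2$ on $B(0,2r)$. In (ii) this holds because $r\le\sigma/6$, and in (iii) by the choice of $C_\varphi$. This settles the case $|y|<r$. If $|y|\ge r$, the ball of radius $r/2$ centered at $(1-r/(2|y|))y$ lies in both $B(y,r)$ and $B(0,|y|)$. On that ball $\varphi\ge\varphi(y)$.

**Overlap.** For $u\in B$, the densities $p(\cdot\mid u,a)$ and $p(\cdot\mid w,a)$ differ by a translation $z$ with $|z|\le\eta:=Lr$. The estimates below apply to both orders of $u$ and $w$.

In case (i), $\alpha=e^{-x}$ gives $\varepsilon_\alpha=0$, so $\ell_D\ge1-x$.

In case (iii), $\varepsilon_1\le\eta(\|\nabla\varphi\|_1+\|\nabla\varphi\|_\infty/M)\le C_\varphi\eta$, so again $\ell_D\ge1-x$.

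In case (ii), rescale so that $\sigma=1$; then $\eta\le1/6$. Put $R=\sqrt{2D}$ and $\alpha=e^{-R\eta-\eta^2/2}$. Let $y_1$ be the coordinate of $y$ in the direction of $z$. Then
$$\alpha\varphi(y)-\varphi(y+z)\le\varphi(y)\,e^{-R|z|-|z|^2/2}\big(1-e^{-|z|(y_1-R)}\big)\le\eta\,\varphi(y)[y_1-R]_+.$$
For $y_1\ge R$ we have $y_1^2\ge2D+(y_1-R)^2$. So $\varphi(y)[y_1-R]_+$ has integral at most $e^{-D}$ and supremum at most $Me^{-D}$. Hence $e^D\varepsilon_\alpha\le2\eta$, and
$$\ell_D\ge1-R\eta-\eta^2/2-2\eta\ge1-(R+3)\eta=1-x.$$

**Choice of radius.** On $(0,1/2]$ we have $(1-x)^{-2}\le1+6x\le4$. Theorem 1(b) therefore gives
$$c_D(w)\le v+6xv+\frac{2^{n+2}\Lambda^n}{\omega_nx^n}.$$
Take $x=\min\{1/2,(\Lambda^n/v)^{1/(n+1)}\}$, with $x=1/2$ if $v=0$. Then
$$xv\le(\Lambda v)^{n/(n+1)},\qquad \Lambda^n/x^n\le(2\Lambda)^n+(\Lambda v)^{n/(n+1)}.$$
This proves the theorem. ∎

## E Proof of Theorem 3

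Fix $w$, and write $b=b(w)$, $c=c(w)$, $K=\gamma P$ and $r=\gamma p(w\mid\cdot)$. The iterates (1) for the goal $w$ satisfy $V_{j+1}=r+KV_j$.

Let $\mathcal C$ be the cone of bounded functions of the form $q(x)=\int p(y\mid x)\,\nu(dy)$, where $\nu$ is a nonnegative $\sigma$-finite measure. It contains the nonnegative constants, each $p(g\mid\cdot)$, and $K\psi$ for every bounded measurable $\psi\ge0$. Integrating the bridge hypothesis against $\nu$ gives
$$q(w)\,r\le b\,Kq\qquad(q\in\mathcal C). \tag{10}$$

Let $h$ be either the constant $c$, or $cV(\cdot,g)/V(w,g)$ for a goal with $V(w,g)>0$. In both cases $h(w)=c$ and $h-Kh\in\mathcal C$. Define
$$\psi_j=h-V_j,\qquad q_j=h-KV_j=(h-Kh)+K\psi_j.$$
Then $\psi_{j+1}=q_j-r$ and $q_j(w)\ge c-V(w,w)=4b$. Whenever $\psi_j\ge0$, we have $q_j\in\mathcal C$, and (10) gives $Kq_j\ge4r$.

We prove by induction that $\psi_j\ge0$ and $K\psi_j\ge2r$. The base case holds because $\psi_0=q_0=h\ge0$. If the claim holds for $j$, then $q_j\ge K\psi_j\ge2r$. Therefore
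$$\psi_{j+1}=q_j-r\ge q_j/2\ge0,\qquad K\psi_{j+1}\ge Kq_j/2\ge2r.$$

It follows that $V_{j+1}=r+Kh-K\psi_j\le Kh$, so $V(\cdot,w)\le Kh\le h$. The constant choice of $h$ gives $V(s,w)\le\gamma c$, which yields positivity and identity. The other choice gives $V(s,w)V(w,g)\le cV(s,g)$, which is the triangle inequality. ∎

## F Proof of Theorem 4

### F.1 Exact attainment

Add three states $s,g,\bot$, each of measure one. From $g$ and $\bot$, both actions lead to $\bot$. Put $q=v/(\gamma(1+v\bar k))$. The assumption on $v$ says that $q\bar k\le1$.

- Action $0$, taken in $U\cup\{s\}$, moves into $U$ with density $qk$ and otherwise to $\bot$.
- Action $1$, taken at $u\in U$, moves to $g$ with probability $\ell(u)$ and otherwise to $\bot$. Taken at $s$, it moves to $\bot$.

On $U\cup\{s\}$ we have $V(\cdot,w)=\gamma q/(1-\gamma q\bar k)=v$. The overlap $\ell_\infty(w,\cdot)$ equals $\ell$ on $U$ and vanishes on the added states. So $c_\infty(w)$ is the unique solution $c$ of
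$$\int k\,[c\ell-v]_+\,dm=1. \tag{11}$$

Let $y=V(s,g)$. Then $V(u,g)=\max\{\gamma\ell(u),y\}$ for $u\in U$, and $y=\gamma q\int k\max\{\gamma\ell,y\}\,dm$. Rearranging gives
$$y=v\int k\,[\gamma\ell-y]_+\,dm.$$
Thus $0<y<\gamma$ and $V(w,g)=\gamma$. The right side of (6) is $\gamma v/y$, and the last display shows that this number solves (11). ∎

### F.2 Optimal rates

Let $\mathbf e$ be a unit vector. Put $\rho=1$ for Laplace noise and $\rho=\sqrt D\ge1$ for Gaussian noise. With $L=6$, both cases have $\Lambda\le27\rho$. Let
$$\bar v=\frac{\gamma M}{1-\gamma},\qquad\beta=\gamma\varphi(\rho\mathbf e).$$
In both cases $\gamma\varphi((\rho+t)\mathbf e)\le\beta e^{-\rho t}$ for $t\ge0$.

For large $R$, define
$$f(u,0)=[6|u|-3R/2]_+\,\mathbf e,\qquad f(u,1)=(R+|u|)\,\mathbf e,$$
and take $w=0$, $s=(R/8)\mathbf e$ and $g=(R-\rho)\mathbf e$. Let $I=\{|u|\le R/4\}$ and $E=\{|u|\ge R/2\}$. Below, $o(1)$ refers to $R\to\infty$ with the other parameters fixed, uniformly in the state. Recall that $V\le\bar v$.

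**Values for the waypoint.** On $I$, action $0$ has mean $0$, so it leaves $I$ with probability $o(1)$. Repeating it gives $V(u,w)=\bar v-o(1)$ for $u\in I$.

**Values for the goal.** On $E$, both actions have mean $t\mathbf e$ with $t\ge3R/2$. They put density $o(1)$ at $g$ and leave $E$ with probability $o(1)$. The Bellman equation gives $\sup_EV(\cdot,g)\le\gamma\sup_EV(\cdot,g)+o(1)$, so this supremum is $o(1)$. In particular, $V(g,g)=o(1)$.

From any state, action $1$ lands in $E$ with probability $1-o(1)$. Hence
$$Q(u,1,g)\le\beta e^{-\rho|u|}+o(1),\qquad\text{while}\qquad V(w,g)\ge\gamma p(g\mid w,1)=\beta.$$

The value $y=Q(u,0,g)$ is the same for all $u\in I$. On $I$, therefore,
$$V(u,g)\le y+[\beta e^{-\rho|u|}-y]_++o(1).$$
Insert this into $y=\gamma\varphi(g)+\gamma\int\varphi(u)V(u,g)\,du$ and use $\varphi\le M$. After dividing by $1-\gamma$, we get
$$y\le\bar v\int[\beta e^{-\rho|u|}-y]_+\,du+o(1). \tag{12}$$

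Let $c_*>\bar v$ be the solution of
$$\int[c_*e^{-\rho|u|}-\bar v]_+\,du=1. \tag{13}$$
Then $y_*=\beta\bar v/c_*$ satisfies (12) with equality and no error term. The integral in (12) is nonincreasing in $y$, so $y\le y_*+o(1)$. Since $Q(s,1,g)=o(1)$, we have $V(s,g)\le y_*+o(1)$. Therefore
$$\frac{V(s,w)V(w,g)}{V(s,g)}\ge c_*-o(1). \tag{14}$$

**The size of $c_*$.** Put $\kappa=c_*-\bar v$. The integrand in (13) is at most $\kappa e^{-\rho|u|}$, so
$$\kappa\ge\frac{\rho^n}{n!\,\omega_n}.$$
The integrand is also at most $\kappa$, and it vanishes for $|u|\ge\kappa/(\rho\bar v)$. So
$$\kappa\ge\omega_n^{-1/(n+1)}(\rho\bar v)^{n/(n+1)}.$$
Fix $R$ so large that the ratio in (14) is at least $\bar v+\kappa/2$, that $V(s,w)$ and $v=V(w,w)$ are at least $\bar v/2$, and that $V(g,g)\le1$. Since $v\le\bar v$ and $\rho\ge\Lambda/27$, the ratio is at least $v+C_n'(\Lambda^n+(\Lambda v)^{n/(n+1)})$.

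**The triple lies below the cap.** Let $c$ be nowhere larger than (5). For Laplace noise, both legs have finite length and $D=\infty$. For Gaussian noise, $\gamma\ge1/2$ gives $\bar v\ge M$ and $\beta\ge Me^{-D/2}/2$. Hence
$$d_{c,D}(s,w)=O_n(\log D),\qquad d_{c,D}(w,g)\le D/2+O_n(\log D).$$
The sum is less than $D$ once $D$ is large in terms of $n$. In both cases (6) applies, which proves (b). ∎

### F.3 Necessity of the cap

Take standard Gaussian noise and $f(u)=-|u|\mathbf e$. Let $s=\mathbf e$, $w=0$ and $g=R\mathbf e$. Then $V(w,g)\ge\gamma\varphi(g)$ and $p(g\mid u)\le\varphi(g)e^{-R|u|}$. Consequently
$$\frac{V(s,g)}{V(w,g)}\le\sum_{t\ge0}\gamma^t\,\mathbb E_s\,e^{-R|s_t|}.$$
Almost surely $s_t\ne0$ for every $t$, so the right side tends to $0$ as $R\to\infty$, by dominated convergence. Since $V(s,w)>0$ does not depend on $R$, the right side of (6) is unbounded. No finite value of $c(w)$ can satisfy it. ∎
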